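# Preconditioned Langevin Dynamics without the Correction Term: Valid Uncertainty beyond the Reach of Any Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncertainty estimates from preconditioned Langevin samplers face two sources of bias. The first is algorithmic: implementations omit a drift term $\Gamma$, and so do not sample the posterior. The second is statistical: with $d$ parameters and $N$ observations, the posterior can be off-centre by $d/N$, which exceeds its width once $d\gg\sqrt N$. We prove that, with the Fisher preconditioner, the first bias cancels the second. In smooth, locally identifiable regression and classification models, the uncorrected sampler gives efficient estimates and valid credible intervals for every linear functional whenever $d=o(N^{3/4})$. It needs $O(\log N)$ full-batch iterations. No posterior has this guarantee: in an explicit model, every prior at every temperature leaves a bias of order $d/N$. The exponent $3/4$ is optimal among all procedures for models with four bounded derivatives. We also treat stochastic gradients, moving-average preconditioners and nonlinear predictions.

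## Introduction

Stochastic Gradient Langevin Dynamics (SGLD) provides uncertainty estimates at nearly the cost of optimization (Welling and Teh 2011). Li et al. (2016) combined it with adaptive preconditioning, aiming to overcome both pathological curvature and overfitting. A preconditioner $G(\theta)$ that varies with position preserves the posterior when the drift includes its divergence $\Gamma_G$. Their method, pSGLD, drops this term in practice. This raises two questions. *(i)* What is lost by dropping $\Gamma_G$? *(ii)* How well does averaging over the posterior correct overfitting?

The accepted answer to the first is that the omission is an error, which persists as the step size vanishes (Rensmeyer and Niggemann 2024). The answer to the second depends on the dimension. A nonlinear model fitted to noise acquires a bias of order $d/N$, and posterior averaging need not remove it. Credible intervals have width $N^{-1/2}$, so they can miss the truth once $d\gg\sqrt N$.

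We show that these two errors are the same vector with opposite signs. Let $F$ be the Fisher information per observation.

- **The uncorrected sampler is valid up to $d=o(N^{3/4})$.** Corrected samplers are displaced by $\Gamma_{F^{-1}}/N$. Taking $G=F^{-1}$ and omitting the correction removes the displacement (Theorem 1).
- **No prior achieves this.** In one analytic model, every posterior mean and every penalized least-squares estimator has worst-case bias of order at least $d/N$ (Theorem 3).
- **No procedure goes further** under the same assumptions (Theorem 4).

Thus exactness, the usual goal in designing a sampler, can provably make inference worse. The results are local and assume a well-specified model. They do not cover networks with more parameters than observations.

## Related Work

Riemannian Langevin methods and their correction terms are developed by Girolami and Calderhead (2011) and Ma, Chen and Fox (2015). Fisher-type and other non-diagonal preconditioners are studied by Ahn, Korattikara and Welling (2012), Marceau-Caron and Ollivier (2017), Smith et al. (2018) and Yu et al. (2023). This literature judges a sampler by its distance to a posterior. We judge it by its distance to the true parameter.

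In fixed dimension, bias expansions are classical. Firth (1993) removes the leading bias by adjusting the score. Hartigan (1965) found the differential equation for a prior whose posterior mean is unbiased to order $1/N$, and Sakai, Matsuda and Kubokawa (2024) characterize when it is solvable. Our expression $\Gamma_{F^{-1}}/N$ is a form of Hartigan's formula. What is new is that the uncorrected sampler removes this bias whether or not such a prior exists, together with the analysis in high dimension.

In growing dimension, $d^2\ll N$ is the known threshold for normality of the maximum likelihood estimator (Portnoy 1988) and the best general condition we know for normality of the posterior (Katsevich 2023). For point estimation, the jackknife is proved to work up to $d\approx N^{2/3}$, under different assumptions that allow misspecification (Lin et al. 2024). Iterated bias corrections are minimax optimal in Gaussian shift models (Koltchinskii and Zhilova 2021). Theorem 4 uses the random-sign lower-bound argument from that line of work, which goes back to Ibragimov, Nemirovskii and Khas'minskii (1987). Yiu et al. (2023) correct posterior samples for a chosen functional, whereas our chain serves all linear functionals at once. Ritov et al. (2014) give infinite-dimensional examples in which Bayesian plug-in inference fails. Theorem 3 concerns a smooth, well-conditioned parametric model and allows arbitrary priors.

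## Preliminaries

The data $y\in\mathbb R^M$ have independent coordinates. Coordinate $y_n$ follows a one-parameter natural exponential family with mean $f_n(\theta)$ and variance $v_n(\theta)/N$, where $\theta\in\mathbb R^d$. For a network trained on $N$ examples, $y$ and $f(\theta)$ list the labels and the outputs, both divided by $\sqrt N$. Put
$$J=Df,\qquad S=J^\top\mathrm{diag}(v)^{-1},\qquad F=SJ.$$
The log-likelihood has gradient $NS(y-f)$, and the Fisher information is $NF$. For a symmetric matrix field $G$, write $\Gamma_G=\sum_j(\partial_jG)e_j$. The true parameter is $\theta^*$. Matrices and multilinear maps carry the operator norm.

**Assumption 1.** The parameter space is $\Theta=\{|\theta|\le\rho\}$, and $|\theta^*|\le\rho/2$. Moreover:

1. $F(0)=I$ and $K^{-1}I\preceq G(0)\preceq I$.
2. $J$, $S$, $G$ and their derivatives up to order three are continuous and have norm at most $K$ on $\Theta$.
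3. The errors $\xi_n=\sqrt N\,(y_n-f_n(\theta^*))$ have sub-Gaussian norm at most $K$.
4. $\rho\le\rho_0(K)$, a sufficiently small constant.

The condition $F(0)=I$ is a linear change of coordinates. With $G=F^{-1}$, the conditioning in the original coordinates plays no role. Strong curvature is handled by rescaling. If the $k$th derivatives in item 2 are bounded by $KL^k$, replace $(\theta,f,y,N)$ by $(L\theta,Lf,Ly,N/L^2)$.

Throughout, $N\ge2$ and $d\le N^{9/10}$. Constants $c,C>0$ depend only on $K$ and $\rho$.

## Preconditioned Langevin Dynamics without the Correction Term

Let $\Pi$ be the projection onto $\Theta$, and let $\zeta_t\sim\mathcal N(0,I_d)$ be independent. For a step size $h\in[N^{-10},1]$, consider
$$\theta_{t+1}=\Pi\Big[\theta_t+h\Big(GS(y-f)+\frac\gamma N\Gamma_G\Big)+\sqrt{\frac hN}\,\sigma\zeta_t\Big],\qquad \sigma=(2G-hGFG)^{1/2},\tag{1}$$
with all functions evaluated at $\theta_t$. The starting point $\theta_0\in\Theta$ may depend on the data.

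This is preconditioned Langevin dynamics with a flat prior and the usual step size $\epsilon=2h/N$. It is *corrected* when $\gamma=1$ and *uncorrected* when $\gamma=0$. The term $hGFG$ vanishes for small steps and keeps the variance right for large ones. For Gaussian regression with $G=F^{-1}$, $\gamma=0$ and $h=1$, the update is one Gauss–Newton step on labels perturbed by fresh noise.

Omitting the correction is equivalent to adding the force $-G^{-1}\Gamma_G$ to the gradient of the log-likelihood. A prior can only add a force that is a gradient, and this force need not be one. That difference produces the separation below.

Algorithm 1 is a stochastic-gradient version for $M=N$. Compared with pSGLD, it keeps a full matrix, takes no square root, and averages per-example Fisher matrices from earlier steps.

> **Algorithm 1: Uncorrected Fisher-preconditioned SGLD**
>
> **Inputs:** $h,\alpha$. **Initialize:** $V_0=I$ and $\theta_0\in\Theta$. For $t=0,1,\dots$:
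>
> 1. Clip the eigenvalues of $V_t$ to $[1/2,2]$, and let $\hat G_t$ be the inverse of the result.
> 2. Draw $n$ uniformly. At $\theta_t$, compute $\hat g_t=NSe_n(y_n-f_n)$ and $\hat F_t=NSe_ne_n^\top J$.
> 3. Set $\theta_{t+1}=\Pi\big[\theta_t+h\hat G_t\hat g_t+\sqrt{2h/N}\,\hat G_t^{1/2}\zeta_t\big]$.
> 4. Set $V_{t+1}=\alpha V_t+(1-\alpha)\hat F_t$.

## Uncorrected Samplers in Practice

We first bound the finite-time error of (1), then compare it with all posteriors and all estimators, and finally give two practical extensions.

### Finite-time Error Analysis

In the following statements, all functions are evaluated at $\theta^*$. Let $\Delta=F^{-1}S(y-f)$, the error of an ideal efficient estimator, and let
$$\mathcal B=\frac{\sqrt d}{N}+\frac{d^2}{N^2}.$$
Note that $\mathcal B=o(N^{-1/2})$ exactly when $d=o(N^{3/4})$.

**Theorem 1.** *Under Assumption 1, there is a stationary Gaussian process $Z_t\sim\mathcal N(0,(NF)^{-1})$, independent of $y$, such that for every unit vector $u$ and every $t\ge T_0=Ch^{-1}\log N$,*
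$$\mathbb E\Big[\big(u^\top(\theta_t-\theta^*-\Delta-Z_t-\beta/N)\big)^2\Big]\le C\mathcal B^2,$$
*where*
$$\beta=\Gamma_{F^{-1}}-(1-\gamma)(GF)^{-1}\Gamma_G.\tag{2}$$

The proof is in Appendix A. A sample consists of the unavoidable error $\Delta$, a spread $Z_t$ with the same covariance, and a displacement $\beta/N$. Every corrected sampler has $\beta=\Gamma_{F^{-1}}$, whose norm can be of order $d$. The uncorrected Fisher sampler has $\beta=0$.

**Corollary 2.** *Let $G=F^{-1}$, $\gamma=0$ and $\tau^2=u^\top F^{-1}u/N$.*

*(i) The average $\hat\phi$ of $u^\top\theta_t$ over $T$ consecutive iterations after $T_0$ satisfies*
$$\big(\mathbb E(\hat\phi-u^\top\theta^*)^2\big)^{1/2}\le\tau\sqrt{1+2/(hT)}+C\mathcal B.$$

*(ii) Let $N\to\infty$ with $K,\rho$ fixed and $d=o(N^{3/4})$. Suppose $u^\top\Delta/\tau\Rightarrow\mathcal N(0,1)$, as holds for Gaussian errors or under Lindeberg's condition. For $t\ge T_0$ and $a\in(0,1)$, let $q_a$ be the $a$-quantile of $u^\top\theta_t$ given $y$. Then $\Pr(u^\top\theta^*\le q_a)\to a$.*

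Theorem 1 also covers diagonal preconditioners, such as RMSprop's with the squared gradients replaced by $\mathrm{diag}\,F$. Suppose $G$ is diagonal in coordinates where $F(0)$ has bounded condition number. In those coordinates each entry of $\Gamma_G$ is bounded, so $|\Gamma_G|=O(\sqrt d)$. The choice of $\gamma$ then changes $\beta/N$ by only $O(\mathcal B)$. For such preconditioners, dropping the term is harmless, but it leaves the posterior's bias in place.

### Limits of Posteriors and of All Estimators

A prior designed for one functional may remove that functional's bias. The next theorem shows that no prior does so for all linear functionals. The prior may be rough and may depend on $N$ and $d$.

**Theorem 3.** *For every even $d$ there is an analytic Gaussian model $y\sim\mathcal N(f(\theta),I_d/N)$, satisfying Assumption 1 with $K=2$ and $G=F^{-1}$, with the following properties.*

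*(i) Let $\bar\theta$ be the mean of $e^{-\lambda|y-f(\theta)|^2/2}\pi(d\theta)$ after normalization, for any probability measure $\pi$ on $\mathbb R^d$ and any $\lambda>0$. Alternatively, let $\bar\theta$ minimize $|y-f(\theta)|^2/2$ plus any proper, nonnegative, lower semicontinuous penalty. Then for some $|\theta^*|\le\rho/2$ and some unit vector $u$,*
$$\mathbb E\,u^\top(\theta^*-\bar\theta)\ge c\,d/N.$$

*(ii) Suppose $d\ge CN^{2/3}$. Let $\theta$ be drawn from the posterior under any prior on $\Theta$. Then for some $|\theta^*|\le\rho/2$ and some unit vector $u$,*
$$\Pr\big(u^\top(\theta^*-\theta)\ge c\,d/N\big)\ge1/10.$$

For $\sqrt N\ll d\ll N^{3/4}$, the worst-case risk of every posterior mean therefore exceeds that of the uncorrected sampler by an unbounded factor. Part (ii) shows that above $N^{2/3}$ the failure is not due to rare events. The proof is in Appendix B.

**Theorem 4.** *For $d\ge2$ and $N\ge C$ there is a Gaussian model satisfying Assumption 1 with $K=2$ and $G=F^{-1}$ such that every estimator $\hat\phi$, randomized or not, has*
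$$\Pr\big(|\hat\phi-e_1^\top\theta^*|\ge c\,d^2/N^2\big)\ge1/6$$
*for some $|\theta^*|\le\rho/2$.*

The proof is in Appendix C. The error $N^{-1/2}+d^2/N^2$ of the uncorrected sampler thus has the optimal order under Assumption 1.

### Practical Techniques

**Stochastic gradients and moving averages.** The cancellation survives when both the gradient and the preconditioner are estimated from single examples.

**Corollary 5.** *Let $M=N$, and let Assumption 1 hold with $G=F^{-1}$. With $h=N^{-10}$ and $1-\alpha=N^{-4}$, Algorithm 1 satisfies Theorem 1 with $\beta=0$, and hence Corollary 2.*

These exponents are not optimized. The memory $1/(1-\alpha)$ is short compared with the relaxation time $1/h$, so the preconditioner tracks the current position.

**Nonlinear predictions.** Evaluating a nonlinear function at the samples brings back a bias of order $d/N$. It is removed by linearizing the function at the previous sample.

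**Corollary 6.** *Let $G=F^{-1}$, $\gamma=0$ and $h=1$. Let $\phi:\Theta\to\mathbb R$ have derivatives of orders one to four bounded by $K$. For $t\ge T_0$,*
$$\phi(\theta_t)+\nabla\phi(\theta_t)^\top(\theta_{t+1}-\theta_t)=\phi(\theta^*)+\nabla\phi(\theta^*)^\top(\Delta+Z_{t+1})+R_t,\qquad \mathbb ER_t^2\le C\mathcal B^2.$$

The corollaries are proved in Appendix D.

## Example

Consider a linear network of depth $L\ge2$ with tied weights, $x\mapsto W^Lx$, where $W\in\mathbb R^{p\times p}$. Take $N$ inputs with empirical second moment $I$, and unit Gaussian noise. Put $\theta=L(W-I)$, so that $d=p^2$. A sufficient statistic is Gaussian with mean $f(\theta)=(I+\theta/L)^L$. In the Frobenius norm, all derivatives of $f$ are bounded by $e^\rho$. Assumption 1 therefore holds with $G=F^{-1}$, uniformly in width and depth.

Near zero, $J[V]=V+\frac{L-1}{2L}(\theta V+V\theta)+O(|\theta|^2|V|)$. Summing over the matrix units $E_{ij}$ gives
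$$\Gamma_{F^{-1}}(0)=-\tfrac{L-1}{L}\sum_{i,j}\Big(E_{ij}^2+\tfrac12(E_{ij}E_{ji}+E_{ji}E_{ij})\Big)=-\tfrac{L-1}{L}(p+1)I.$$
Take $\theta^*=0$, $u=I/\sqrt p$ and $N^{1/3}\ll p\ll N^{3/8}$. The corrected sampler is displaced by order $p^{3/2}/\sqrt N\to\infty$ standard deviations, so its equal-tailed intervals for $\mathrm{tr}\,W$ have coverage tending to zero. Those of the uncorrected Fisher sampler have asymptotically nominal coverage.

## Conclusion

For the Fisher preconditioner, the term that makes Langevin dynamics exact is also the leading bias of the posterior. Omitting it extends valid inference from $d\ll N^{1/2}$ to $d\ll N^{3/4}$, which is optimal for models with four bounded derivatives and cannot be matched by a change of prior. Open directions include Kronecker-factored preconditioners, overparameterized networks, and extending Theorem 3(ii) down to $d\gg\sqrt N$.

---

# Supplementary Material

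Write $s=N^{-1/2}$ and $r=s\sqrt d\le N^{-1/20}$, so that $\mathcal B=sr+r^4$. The symbol $\|\cdot\|_p$ denotes the $L^p$ norm of a Euclidean or operator norm, for $p\ge2$.

## A. The proof of the main theorem

We may assume that $N$ is large, since otherwise all terms are bounded by a constant. We use three published facts.

- **(F1)** Let $\xi$ have independent centred coordinates of bounded sub-Gaussian norm. If $\mathcal Z\subset\mathbb R^M$ lies in a centred ball of radius $C$ and has $\eta$-nets of size $(C/\eta)^{Cd}$, then $\|\sup_{z\in\mathcal Z}|z^\top\xi|\|_p\le C_p\sqrt d$. This is Dudley's inequality (Vershynin 2018, Theorem 8.1.6).
- **(F2)** Martingale differences in a Hilbert space satisfy $\|\sum_jm_j\|_p\le C_p(\sum_j\|m_j\|_p^2)^{1/2}$ (Burkholder 1988).
- **(F3)** A polynomial $H$ of degree $k\le3$ in independent variables of bounded sub-Gaussian norm satisfies $\|H-\mathbb EH\|_2\le C\sum_{j=1}^k\|\mathbb ED^jH\|_{\rm HS}$ (Adamczak and Wolff 2015, Theorem 1.4). Conditioning on finitely many variables and passing to the limit extends this to countably many.

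### Expansion of the chain

Use the variable $x=\theta-\theta^*$ on $\mathcal D=\Theta-\theta^*$, which contains the centred ball of radius $\rho/2$. Put $B=GS$ and $g(x)=f(\theta^*)-f(\theta^*+x)$. Before projection, the update is $x+ha(x)+\sqrt h\,s\sigma(x)\zeta_t$, where
$$a(x)=B(x)g(x)+sB(x)\xi+\gamma s^2\Gamma_G(x).$$
For small $\rho$ we have $\sigma^2\succeq I/(2K)$. Hence $\sigma$ has three bounded derivatives, by Cauchy's formula for the matrix square root. With $A=(GF)(\theta^*)$, Taylor's theorem gives
$$\begin{aligned}
B(x)&=B_0+B_1[x]+B_2[x,x]+\tilde B(x),\\
B(x)g(x)&=-Ax+Q_2[x,x]+Q_3[x,x,x]+O(|x|^4),\\
\sigma(x)&=\sigma_0+\sigma_1[x]+\sigma_2[x,x]+O(|x|^3),\\
\Gamma_G(x)&=\Gamma_0+\Gamma_1[x]+O(d|x|^2).
\end{aligned}$$
The second line uses $g(0)=0$. The coefficients are symmetric in their arguments. Their norms are at most $C$, except for $\Gamma_0$ and $\Gamma_1$, whose norms are at most $Cd$. Also $\|\tilde B(x)\|\le C|x|^3$ and $\|D\tilde B(x)\|\le C|x|^2$.

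**Lemma 7.** *There is a function $\Xi$ of $\xi$, with $\|\Xi\|_p\le C_pr$, such that for all $x\in\mathcal D$ and unit vectors $v,v'$,*
$$|sB_0\xi|,\ \ |sDB(x)[v]\xi|,\ \ |sB_2[v,v']\xi|\le\Xi,\qquad |s\tilde B(x)\xi|\le\Xi\,(r+|x|)^4/r.$$

*Proof.* Pair each vector with a unit vector $w$ and apply (F1). The first three index sets are Lipschitz images of bounded sets of dimension at most $3d$. For the last, take $z=r(r+|x|)^{-4}\tilde B(x)^\top w$. It has norm at most $Cr/(r+|x|)$ and is $C/r$-Lipschitz in $x$. Points with $|x|\ge r/\eta$ give $|z|\le C\eta$. The remaining points $x$ have an $\eta r$-net of size $(C/\eta^2)^d$. ∎

Extend $\zeta_t$ to all $t\in\mathbb Z$. Let $\mathcal F_t$ be generated by $y$ and all randomness before step $t$. Put $P=I-hA$ and $c_0=1/(4K)$. On $\Theta$, the matrix $GF$ is within $O(\rho)$ of the symmetric matrix $G|_{\theta=0}$, so $\|P\|\le1-3c_0h$.

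For vectors $a_t$ and $\mathcal F_t$-measurable matrices $\Sigma_t$, define
$$\mathcal L(a,\Sigma)_t=\sum_{j\ge0}P^j\big(ha_{t-1-j}+\sqrt h\,s\,\Sigma_{t-1-j}\zeta_{t-1-j}\big).$$
Minkowski's inequality and (F2) give
$$\|\mathcal L(a,\Sigma)_t\|_p\le C_p\sup_j\big(\|a_j\|_p+r\|\Sigma_j\|_p\big).\tag{3}$$

Define three stationary processes, where superscripts denote order:
$$X^1=\mathcal L(sB_0\xi,\sigma_0),\qquad X^2=\mathcal L(a^2,\sigma_1[X^1]),\qquad X^3=\mathcal L\big(a^3,\sigma_1[X^2]+\sigma_2[X^1,X^1]\big),$$
$$\begin{aligned}
a^2&=Q_2[X^1,X^1]+B_1[X^1]s\xi+\gamma s^2\Gamma_0,\\
a^3&=2Q_2[X^1,X^2]+Q_3[X^1,X^1,X^1]+\big(B_1[X^2]+B_2[X^1,X^1]\big)s\xi+\gamma s^2\Gamma_1[X^1].
\end{aligned}$$
Each $X_t^k$ is a polynomial of degree at most $k$ and parity $(-1)^k$ in $\omega=(\xi,\zeta)$. Lemma 7, (3) and Hölder's inequality give
$$\|X_t^k\|_p\le C_pr^k.\tag{4}$$
The bound (4) also holds when $\xi$ is replaced by a standard Gaussian vector.

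We have $A^{-1}B_0=F^{-1}S$ and $PF^{-1}P^\top+h\sigma_0^2=F^{-1}$. Therefore $X_t^1=\Delta+Z_t$, where $Z=\mathcal L(0,\sigma_0)$ is independent of $y$ and $Z_t\sim\mathcal N(0,s^2F^{-1})$.

Put $X=X^1+X^2+X^3$. The next lemma allows a perturbation of the update, which is used only for Corollary 5.

**Lemma 8.** *Add $hb_t+\sqrt h\,\nu_t$ inside the projection in (1), where $b_t$ is $\mathcal F_t$-measurable, $\nu_t$ is a martingale difference, and $\|b_t\|_2+\|\nu_t\|_2\le\delta$. Then $\|x_t-X_t\|_2\le C(r^4+\delta)$ for $t\ge T_0$.*

*Proof.* On $\{X_t\in\mathcal D\}$, the Taylor expansions give
$$X_{t+1}=X_t+ha(X_t)+\sqrt h\,s\sigma(X_t)\zeta_t+hb_t'+\sqrt h\,\nu_t'.$$
Up to sign, $b'$ is the sum of the following terms:

- those of $Q_2[X,X]$ and $Q_3[X,X,X]$ with total order at least four;
- $B_1[X^3]s\xi$, and $B_2[X^i,X^j]s\xi$ for $i+j\ge3$;
- $s\tilde B(X)\xi$ and $\gamma s^2\Gamma_1[X^2+X^3]$;
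- remainders of size $O(|X|^4+r^2|X|^2)$.

Each has $L^2$ norm at most $Cr^4$, by Lemma 7 and (4). The vector $\nu_t'$ is $s\zeta_t$ multiplied by an $\mathcal F_t$-measurable matrix with $L^2$ norm at most $Cr^3$. So its $L^2$ norm is also at most $Cr^4$.

On $\{\Xi\le\rho\}$ we have $Da(x)=-G|_{\theta=0}+O(\rho+r^2)$ throughout $\mathcal D$, with an implied constant depending only on $K$. Thus $x\mapsto x+ha(x)$ is $(1-3c_0h)$-Lipschitz. Also $s\|\sigma(x)-\sigma(x')\|_{\rm HS}\le Cr|x-x'|$.

Let $U_t=x_t-X_t$, and let $x_t^+$ be the update before projection. On the event $\{\Xi\le\rho,\ X_t\in\mathcal D\}\in\mathcal F_t$,
$$\begin{aligned}
\mathbb E_t|x_t^+-X_{t+1}|^2&\le\big((1-3c_0h)|U_t|+h|b_t-b_t'|\big)^2+Chr^2|U_t|^2+2h\,\mathbb E_t|\nu_t-\nu_t'|^2\\
&\le(1-2c_0h)|U_t|^2+Ch\big(|b_t-b_t'|^2+\mathbb E_t|\nu_t-\nu_t'|^2\big).
\end{aligned}$$
If also $X_{t+1}\in\mathcal D$, projection does not increase the distance.

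One of these three conditions fails with probability at most $C_pr^p$, for every $p$. Since $|U_{t+1}|\le2\rho+|X_{t+1}|$ and $h\ge r^{200}$, that event contributes at most $Chr^8$. Hence
$$\mathbb E|U_{t+1}|^2\le(1-2c_0h)\,\mathbb E|U_t|^2+Ch(r^8+\delta^2).$$
The claim follows because $\mathbb E|U_0|^2\le C$ and $r^8\ge N^{-4}$. ∎

### Fluctuations in a fixed direction

The bound $\|X^3\|_2\le Cr^3$ alone would only reach $d\ll N^{2/3}$. In a fixed direction, the cubic term is much smaller.

**Lemma 9.** *Let $\mathcal T$ be a deterministic multilinear form of norm at most $C$, and let $L$ be $X^1$ or $s\xi$. The processes below may be evaluated at arbitrary times.*

*(i) If $H=\mathcal T[X^1,L]$, then $\|H-\mathbb EH\|_2\le Csr$.*

*(ii) If $H=\mathcal T[X^2,L]$ or $H=\mathcal T[X^1,X^1,L]$, then $\|H\|_2\le Csr^2$.*

*Proof.* Let $k=2$ in (i) and $k=3$ in (ii). Write $L=\Lambda\omega$, where $\|\Lambda\|\le Cs$. Then $H=\langle Y,L\rangle$, where $Y$ has degree at most $k-1$ and $\|Y\|_2\le Cr^{k-1}$. We apply (F3). The term $j=k-1$ vanishes by parity.

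*The term $j=k$.* The constant tensor $D^{k-1}Y$ has Hilbert–Schmidt norm at most $C$ times the $L^2$ norm of $Y$ under the standard Gaussian law. Hence
$$\|D^kH\|_{\rm HS}\le k\|\Lambda\|\,\|D^{k-1}Y\|_{\rm HS}\le Csr^{k-1}.$$
This proves (i).

*The term $j=1$ when $k=3$.* Fix a deterministic unit direction $e$ in $\omega$-space, with component $e^{(t)}$ along $\zeta_t$. Then $|\partial_eX^1|\le Cs$ and $|\partial_ea^2|\le Cs(|X^1|+\Xi)$. Moreover,
$$\partial_eX_t^2=\mathcal L\big(\partial_ea^2,\sigma_1[\partial_eX^1]\big)_t+\sqrt h\,s\sum_{j\ge0}P^j\sigma_1[X^1_{t-1-j}]\,e^{(t-1-j)}.$$
By (3) and Cauchy–Schwarz in $j$, we get $\|\partial_eX^2\|_p\le C_psr$.

The form obtained by inserting $L$ in the last slot of $\mathcal T$ has $L^p$ norm at most $C_pr$, by (4) or (F1). The product rule therefore gives $|\mathbb E\partial_eH|\le Csr^2$. Taking the supremum over $e$ yields $|\mathbb E\nabla H|\le Csr^2$.

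*The mean when $k=3$.* Only the monomials $\xi_n^3$ can have nonzero mean. So $|\mathbb EH|\le C\sum_n|\partial_n^3H|$, where $\partial_n=\partial/\partial\xi_n$.

Put $z_n=|\partial_nX^1|=s|F^{-1}Se_n|$. Then $z_n\le Cs$, $\sum_nz_n^2\le Cr^2$, and $|\partial_n^2X^2|=|A^{-1}\partial_n^2a^2|\le Csz_n$.

If $H=\mathcal T[X^1,X^1,L]$, then $|\partial_n^3H|\le Csz_n^2$. If $H=\mathcal T[X^2,L]$, then $|\partial_n^3H|\le Csz_nz_n'$ with $z_n'=|\mathcal T[\cdot,\partial_nL]|$. The $z_n'$ are the column norms of a matrix with $d$ rows and norm at most $Cs$, so $\sum_n(z_n')^2\le Cr^2$. In both cases $|\mathbb EH|\le Csr^2$. ∎

### Proof of Theorem 1

Let $k\in\{2,3\}$. The martingale part of $u^\top X^k$ has $L^2$ norm at most $Csr^{k-1}$, by orthogonality and (4). Its drift part is $h\sum_ju^\top P^ja^k_{t-1-j}$, where $h\sum_j\|P\|^j\le C$.

For a unit vector $w$, Lemma 9 covers all terms of $w^\top a^k$ except those containing $\Gamma$. Of these, the first is constant, and $\|s^2w^\top\Gamma_1[X^1]\|_2\le Csr^2$. Thus
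$$\|u^\top(X^2-\mathbb EX^2)\|_2\le Csr,\qquad\|u^\top X^3\|_2\le Csr^2.\tag{5}$$

By Lemma 8, it remains to show that $\mathbb EX^2=s^2\beta$. We have
$$Q_2[x,x]=-B_1[x]Jx-\tfrac12B_0D^2f[x,x],$$
$$\mathbb E\,X^1(X^1)^\top=2s^2F^{-1},\qquad \mathbb E\,s\xi(X^1)^\top=s^2JF^{-1}.$$
The factor two appears because the data and the injected noise contribute equally. It follows that
$$\begin{aligned}
\mathbb E\big(Q_2[X^1,X^1]+B_1[X^1]s\xi\big)&=s^2\sum_j\big(-2(\partial_jB)J-B\,\partial_jJ+(\partial_jB)J\big)F^{-1}e_j\\
&=-s^2\sum_j\partial_j(GF)\,F^{-1}e_j\\
&=s^2\big(GF\,\Gamma_{F^{-1}}-\Gamma_G\big).
\end{aligned}$$
The last step is the product rule applied to $G=(GF)F^{-1}$. Finally, $\mathbb EX^2=A^{-1}\mathbb Ea^2=s^2\beta$. ∎

## B. The proof of Theorem 3

### The model

Let $\Omega$ be an orthogonal skew-symmetric matrix, and let $b=\rho/4$. Define
$$\varphi(m)=m+w(|m|)\,\Omega m,\qquad w(a)=\eta a^2e^{-3a^2/(2b^2)}.$$
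The derivatives of $\varphi-\mathrm{id}$ up to order four are $O(\eta)$, uniformly in $m$ and $d$, and $D\varphi(0)=I$. For small $\eta=\eta(\rho)$, the map $\varphi$ is an analytic diffeomorphism of $\mathbb R^d$, and $f=\varphi^{-1}$ satisfies Assumption 1.

Write $m=f(\theta)$. Then $|m|\le|\theta|$, and $|m|=b$ implies $|\theta|\le\rho/2$.

The function $aw(a)$ has a unique nondegenerate maximum $\mu=bw(b)$ at $a=b$. For every unit vector $e$,
$$\langle\Omega e,\varphi(m)\rangle=\langle\Omega e,m\rangle+w(|m|)\langle e,m\rangle\le\langle\Omega e,m\rangle+\mu-c_1|m-be|^2\,\mathbf 1_{|m|\le\rho}.\tag{6}$$
Indeed, $w(|m|)\langle e,m\rangle$ has a unique nondegenerate maximum at $m=be$. This is a statement about the plane containing $e$ and $m$, so $c_1$ does not depend on $d$.

### Part (i)

Let $\bar m(y)$ be the posterior mean of $m$, or $f(\bar\theta)$ for a penalized estimator. Then $\bar m=\nabla\Psi$ almost everywhere, where respectively
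$$\Psi(y)=\frac1\lambda\log\int e^{\lambda(\langle y,m\rangle-|m|^2/2)}\,d\pi,\qquad \Psi(y)=\sup_m\Big(\langle y,m\rangle-\tfrac12|m|^2-\mathrm{pen}(\varphi(m))\Big).$$
In both cases $\Psi$ is convex with at most quadratic growth, so $\nabla\Psi$ grows at most linearly.

Draw $m^*$ uniformly from the sphere of radius $b$, and put $\theta^*=\varphi(m^*)$ and $\hat y=y/|y|$. The law of $y$ is rotation invariant, and $\mathbb E[m^*\mid y]=\kappa\hat y$ with $\kappa=\kappa(|y|)\ge0$.

The function $t\mapsto\mathbb E[\kappa|y|^{-1}\Psi(e^{t\Omega}y)]$ is constant. Differentiating at zero gives $\mathbb E[\kappa\langle\Omega\hat y,\bar m\rangle]=0$. Apply (6) with $e=\hat y$, averaging over the posterior in the Bayesian case:
$$\mathbb E\langle\Omega m^*,\bar\theta\rangle=\mathbb E[\kappa\langle\Omega\hat y,\bar\theta\rangle]\le\mu\,\mathbb E\kappa=\mu b\,\mathbb E\cos\angle(m^*,y).$$
On the other hand, $\langle\Omega m^*,\theta^*\rangle=\mu b$. Let $\xi_\perp$ be the part of $\xi$ orthogonal to $m^*$. Using $1-\cos\ge\frac12\sin^2$, we get
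$$\mathbb E\langle\Omega m^*/b,\ \theta^*-\bar\theta\rangle\ge\frac\mu2\,\mathbb E\frac{s^2|\xi_\perp|^2}{(b+s|\xi|)^2}\ge cr^2.$$
Some $m^*$ attains at least this average. Take $u=\Omega m^*/b$. ∎

### Part (ii)

We show that if the claim failed, the marginal likelihood would increase all the way around a closed loop. The conditions on $d$ force $N$ and $d$ to be large. Let $m=f(\theta)$ for a posterior draw $\theta$.

*Choosing the loop.* Fix $m'$ on the sphere of radius $b$. If $|m^*-m'|\le r$, the likelihood ratio has second moment at most $e^d$. Hence $\Pr_{m^*}(E)\le e^{d/2}\Pr_{m'}(E)^{1/2}$ for every event $E$.

A ball of radius $c_2r$ covers at most a fraction $(4c_2)^{d-1}$ of the spherical cap $\{|m^*-m'|\le r\}$. Average over this cap using Jensen's inequality, and then over $m'$. For uniform $m^*$ and small $c_2$, this gives
$$\Pr(|m-m^*|\le c_2r)\le e^{d/2}(4c_2)^{(d-1)/2}\le e^{-d}.$$

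Let $n=\lceil1/(c_3r^2)\rceil$, with $c_3$ small, and let $m_j=e^{2\pi j\Omega/n}m_0$. Since $ne^{-d}\le1/100$, we can choose $m_0$ on the sphere so that $\Pr_{m_j}(|m-m_j|\le c_2r)\le1/100$ for every $j$. Put $u_j=\Omega m_j/b$.

*One step along the loop.* Suppose the claim fails at every pair $(\varphi(m_j),u_j)$, with $c=c_1c_2^2/2$. Write $\ell=|m-m_j|$. By (6),
$$\langle u_j,\theta-\varphi(m_j)\rangle\le\langle u_j,m-m_j\rangle-c_1\ell^2.$$
So under $m_j$, with probability at least $0.89$, the draw lies in
$$A_j=\big\{m:\ \ell\ge c_2r,\ \ \langle u_j,m-m_j\rangle\ge c_1\ell^2/2\big\}.$$
Call $y$ *good* if its posterior gives $A_j$ mass at least $1/2$, and if $|y-m_j|\le2r$ and $|\langle u_j,y-m_j\rangle|\le3s$. By Markov's inequality and Gaussian tail bounds, $y$ is good with probability at least $3/4$.

Let $\Phi(y)=s^2\log\int e^{-|y-m|^2/(2s^2)}d\pi$. Then
$$\Phi(y+v)-\Phi(y)=s^2\log\mathbb E\Big[e^{(\langle v,m-y\rangle-|v|^2/2)/s^2}\,\Big|\,y\Big].\tag{7}$$
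Take any $v$ within distance $s$ of $m_{j+1}-m_j$. Then $v=\varepsilon u_j+v'$, where $\varepsilon=b\sin(2\pi/n)\asymp c_3r^2$ and $|v'|\le s+C\varepsilon^2$.

For good $y$ and $m\in A_j$, we have $|m-y|\le C\ell$. Therefore
$$\langle v,m-y\rangle-\tfrac12|v|^2\ge\tfrac12c_1\varepsilon\ell^2-3\varepsilon s-C|v'|\ell-\varepsilon^2-|v'|^2.$$
Divided by $\varepsilon\ell^2$, the negative terms total at most $C\big(c_3+s/(c_3r^3)\big)$. Here $s/r^3=N/d^{3/2}$. Choose $c_3$ small, and then choose the constant in $d\ge CN^{2/3}$ large. The right side is then at least $c_1\varepsilon\ell^2/4\ge2s^2$. By (7),
$$\Phi(y+v)\ge\Phi(y)+(2-\log2)s^2>\Phi(y)+s^2.$$

*The contradiction.* Let $q_j$ be the smallest median of $\Phi(y)$ under $m_j$. The good $y$ with $\Phi(y)\ge q_j$ have probability at least $1/4$. By the Gaussian isoperimetric inequality, their $s$-neighbourhood has probability greater than $1/2$.

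Translate this neighbourhood by $m_{j+1}-m_j$. Under $m_{j+1}$, we find that $\Phi(y)>q_j+s^2$ with probability greater than $1/2$. Thus $q_{j+1}>q_j$ for every $j$, which contradicts $m_n=m_0$. ∎

## C. The proof of Theorem 4

Let $\nu_1=0,\nu_2,\dots,\nu_n$ be a maximal $r/8$-separated subset of the ball of radius $r/2$ in $\mathbb R^{d-1}$. Comparing volumes gives $n\ge4^{d-1}$. Fix a smooth function $\chi$ with $\chi(0)=1$ that vanishes on $[1/300,\infty)$. For signs $\varepsilon_k$ and $\theta=(\vartheta,\nu)\in\mathbb R\times\mathbb R^{d-1}$, set
$$f(\theta)=\Big(\vartheta-\eta r^4\sum_k\varepsilon_k\,\chi\big(|\nu-\nu_k|^2/r^2\big),\ \nu\Big).$$
The bumps have disjoint supports, their derivatives up to order four are $O(\eta)$, and $J(0)=I$. So the model $y\sim\mathcal N(f(\theta),s^2I)$ satisfies Assumption 1 for small $\eta$.

At $\theta^{(k)}=(\varepsilon_k\eta r^4,\nu_k)$, the data have the density $p_k$ of $\mathcal N((0,\nu_k),s^2I)$. This density does not depend on the signs. For independent uniform signs, Cauchy–Schwarz gives
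$$\mathbb E_\varepsilon\int\Big|\frac1n\sum_k\varepsilon_kp_k\Big|\le\Big(\frac1{n^2}\sum_k\int\frac{p_k^2}{p_1}\Big)^{1/2}\le\Big(\frac{e^{d/4}}{4^{d-1}}\Big)^{1/2}\le\frac23.$$
Fix signs for which the integral is at most $2/3$. With $\mathrm{sign}(0)=1$, every estimator satisfies $\frac1n\sum_k\varepsilon_k\,\mathbb E_k\,\mathrm{sign}(\hat\phi)\le2/3$. For some $k$, it therefore has the wrong sign with probability at least $1/6$. Its error is then at least $\eta r^4$. ∎

## D. The proofs of the corollaries

**Corollary 2.** Here $\beta=0$ and $P=(1-h)I$. The average of $u^\top Z_t$ over $T$ steps has variance at most $2\tau^2/(hT)$. It is independent of $u^\top\Delta$, which is centred with variance $\tau^2$. Theorem 1 and Minkowski's inequality give (i).

For (ii), the remainder in Theorem 1 has conditional second moment $o_P(\tau^2)$ given $y$. Hence $q_a=u^\top(\theta^*+\Delta)+\tau(z_a+o_P(1))$, where $z_a$ is the standard normal quantile. The claim follows from the asymptotic normality of $u^\top\Delta/\tau$. ∎

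**Corollary 5.** Since $M=N$, all moments of $\sup_\Theta|y-f|$ are bounded. So $\|\hat g_t\|_4\le CN$ and $\|\theta_{t+1}-\theta_t\|_4\le C\sqrt h$. The matrix $\hat F_t$ is conditionally unbiased for $F(\theta_t)$ and has Hilbert–Schmidt norm at most $CN$.

Split $V_t-F(\theta_t)$ into the initial term, a weighted sum of the differences $\hat F_j-F(\theta_j)$, and a weighted sum of the lags $F(\theta_j)-F(\theta_t)$. By (F2),
$$\|V_t-F(\theta_t)\|_4\le C\Big(\alpha^t+N\sqrt{1-\alpha}+\frac{\sqrt h}{1-\alpha}\Big)\le\frac CN\qquad\text{for }t\ge N^4\log N.$$
The spectrum of $F$ lies in $[1/2,2]$, so clipping at most doubles this error. Inversion and square roots are Lipschitz on that spectral range.

Algorithm 1 is therefore (1) with $G=F^{-1}$, $\gamma=0$ and the perturbations
$$b_t=(\hat G_t-G)S(y-f),\qquad \nu_t=\sqrt h\,\hat G_t\big(\hat g_t-S(y-f)\big)+s\big((2\hat G_t)^{1/2}-\sigma\big)\zeta_t.$$
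Lemma 8 applies from time $\lceil N^4\log N\rceil$ with $\delta\le C/N\le C\mathcal B$. The rest of the proof of Theorem 1 is unchanged. ∎

**Corollary 6.** Let $\phi_k$ be the Taylor coefficients of $\phi$ at $\theta^*$. The left side is a Lipschitz function of $(x,x')=(x_t,x_{t+1})\in\mathcal D^2$, equal to
$$\phi_0+\phi_1[x']+\phi_2[x,2x'-x]+\phi_3[x,x,3x'-2x]+O(|x|^4+|x'|^4).$$
By Lemma 8, we may substitute $(X_t,X_{t+1})$ at an $L^2$ cost of $O(r^4)$. The event that this pair leaves $\mathcal D^2$ is negligible by (4).

By (5) and $\beta=0$, the linear term is $\phi_1[\Delta+Z_{t+1}]$ up to $O(sr)$ in $L^2$. The remaining terms of order three are $O(sr^2)$ by Lemma 9(ii), and those of higher order are $O(r^4)$.

This leaves $\phi_2[X_t^1,2X_{t+1}^1-X_t^1]$. Since $P=0$, the vectors $Z_t$ and $Z_{t+1}$ are independent. Hence $\mathbb EX_t^1(X_{t+1}^1)^\top=s^2F^{-1}$, while $\mathbb EX_t^1(X_t^1)^\top=2s^2F^{-1}$. The term therefore has mean zero, and it is $O(sr)$ in $L^2$ by Lemma 9(i). ∎
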